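# SHRINKAGE BASES AND SEASONAL MEANS IN THE UNBALANCED ORDINAL ONE-WAY LAYOUT

Claude

*Autonomous unpublished manuscript*

In a balanced one-way layout with $p$ ordered levels, thresholding in a difference penalty basis recovers a seasonal mean consistently. This paper determines what happens when the replication counts are instead i.i.d., bounded and not constant. For difference penalties of any order, recovery of high frequency detail is lost. A bounded mean vector can be estimated consistently by hybrid shrinkage only if penalized least squares already estimates it consistently. Changing the basis helps only by a logarithm. Over all orthonormal bases of the regression space, the smallest worst-case risk of shrinkage at a single sinusoid is $(\log p)^{-1+o(1)}$, against $O(p^{-1}\log^3p)$ in the balanced layout. For every basis, the lower bound holds at all but a vanishing fraction of the Fourier frequencies. It is attained, up to powers of $\log\log p$, by a basis built on arithmetic progressions of equally replicated levels. Giving up orthogonality restores the balanced rate.

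**1. Introduction.** Suppose that an ordinal factor has equally spaced levels $x=1,\dots,p$, and that level $x$ is observed $n_x$ times, where $1\le n_x\le M$. The model is

$$y_{xi}=\mu_x+e_{xi},\qquad 1\le x\le p,\ 1\le i\le n_x, \tag{1.1}$$

with independent $N(0,1)$ errors. The *risk* of an estimator $\hat\mu$ is the expectation, given the counts, of the loss

$$p^{-1}\sum_x n_x(\hat\mu_x-\mu_x)^2 . \tag{1.2}$$

Least squares has risk 1.

Beran (2004) expands the data in the orthonormal basis of the regression space that diagonalizes a difference penalty. His hybrid shrinkage (HS) estimator applies monotone shrinkage to the leading coefficients and soft-thresholding to the others. The thresholding is there to catch rapid variation, such as a seasonal cycle, that penalized least squares (PLS) would smooth away. The construction and its adaptation theory allow unequal counts. The case studies that show recovery of seasonal detail all have $n_x\equiv1$.

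We ask whether that recovery survives imbalance and, if it does not, whether another basis would serve. Call the design *randomly unbalanced* if the $n_x$ are i.i.d. with a nondegenerate law on $\{1,\dots,M\}$. A *sinusoid* of amplitude $A$ is a mean vector $\mu_x=A\cos(\omega x+\varphi)$.

EXAMPLE. Let $\mu_x=\cos(\pi x/2)$, which has the frequency of Beran's Very Wiggly example. Observe every level once, and observe each level a second time with probability $0.01$. If the second observations are discarded, soft-thresholding in the fourth difference penalty basis has risk tending to zero. If they are kept, the penalty basis changes, and the risk of every shrinkage estimator in it stays bounded away from zero. These assertions follow from Proposition 2.4 and Theorem 2.2.

The table summarizes the risks at sinusoids. The first row is for a fixed frequency in $(0,\pi)$, and the other rows are worst cases over frequency.

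| Method | Balanced | Randomly unbalanced |
|---|---|---|
| Shrinkage in a difference penalty basis | $O(p^{-1/3}\log p)$ | bounded away from 0 |
| Shrinkage in the best orthonormal basis | $O(p^{-1}\log^3p)$ | $(\log p)^{-1+o(1)}$ |
| Thresholding a transform of the unweighted cell means | $O(p^{-1}\log^3p)$ | $O(p^{-1}\log^3p)$ |

The adaptation theorems of Donoho and Johnstone (1995), Beran and Dümbgen (1998) and Beran (2004) compare an adaptive estimator with the best candidate in a given basis. Our results concern the risk of that best candidate, and do not conflict with those theorems. For irregular designs, Delouille, Simoens and von Sachs (2004) and Kerkyacharian and Picard (2004) adapted wavelets to the design, and Reiss (2008) orthogonalized low order trigonometric functions in the design inner product. That work obtains positive results over smoothness classes. We know of no earlier lower bound for an unbalanced layout that holds over all bases, and of no earlier basis shown to be consistent at all frequencies.

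Several tools come from other fields. For first differences, the unbalanced penalty basis consists of the normal modes of a chain with random masses, whose localization goes back to Matsuda and Ishii (1970). Localization under discrete disorder was proved by Carmona, Klein and Martinelli (1987) on the line and by Klein, Lacroix and Speis (1990) on strips. Section 4 adapts the single-scale method of Macera and Sodin (2022). Their theorem does not apply directly, because here the spectral parameter multiplies the random term.

The lower bound over all bases combines a trace identity with a restricted isometry estimate [cf. Rudelson and Vershynin (2008)]. We derive the estimate from a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann (2008). Cosets and progressions are known obstructions to such estimates; see Bourgain's example in that paper, and Bandeira, Lewis and Mixon (2018). Our upper bound assembles a whole basis from these obstructions. It uses the nibble method of Rödl (1985) and Alon, Kim and Spencer (1997), and the piecewise polynomial bases of Alpert (1993).

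Section 2 states the results, and Sections 3 and 4 prove the main theorems. Constants $C,c>0$ may depend on the amplitude bound $A$, on $M$, on the difference order and on the law of the counts.

**2. Shrinkage in an unbalanced layout.** This section first reduces the risk of shrinkage to a property of the basis. It then treats difference penalty bases and arbitrary bases.

2.1. *Canonical form and ideal risk.* Let $R=\operatorname{diag}\{n_x\}$, let $\bar y$ be the vector of cell means, and let $X$ be the incidence matrix. The orthonormal bases of the regression space are the matrices $XR^{-1/2}\Gamma$ with $\Gamma$ orthogonal of order $p$. We refer to $\Gamma$ as the basis. The coefficients of the data are

$$z=\Gamma'R^{1/2}\bar y\sim N(\xi,I_p),\qquad \xi=\Gamma'R^{1/2}\mu. \tag{2.1}$$

A *shrinkage estimator* in $\Gamma$ is $\hat\mu=R^{-1/2}\Gamma(fz)$. Here the product $fz$ is componentwise, and $f\in[0,1]^p$ is an arbitrary function of the data. The loss is $p^{-1}|fz-\xi|^2$. PLS, monotone shrinkage, soft or hard thresholding and HS all have this form, however they are tuned. Define the *ideal risk* [cf. Donoho and Johnstone (1994)] by

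$$\rho(\Gamma,\mu)=p^{-1}\sum_j\min(\xi_j^2,1). \tag{2.2}$$

LEMMA 2.1. (a) *Every shrinkage estimator in $\Gamma$ has risk at least $\rho(\Gamma,\mu)/7$. If the data also select the basis from $\Gamma_1,\dots,\Gamma_N$, the risk is at least $\min_l\rho(\Gamma_l,\mu)/7-(N/p)^{1/2}$.*

(b) *Soft-thresholding $z$ at level $t$ has risk at most $e^{-t^2/2}+(1+t^2)\rho(\Gamma,\mu)$.*

PROOF. If $(z_j-\xi_j)\operatorname{sgn}(\xi_j)\le-1$, then $(f_jz_j-\xi_j)^2\ge\min(\xi_j^2,1)$ for every $f_j\in[0,1]$. For $\xi_j\ne0$ this event has probability $\Phi(-1)>1/7$. The loss in basis $\Gamma_l$ is therefore at least a variable $Y_l$, free of $f$, with mean at least $\rho(\Gamma_l,\mu)/7$ and variance at most $1/p$. Part (a) follows because $\mathrm E\max_l|Y_l-\mathrm EY_l|\le(N/p)^{1/2}$.

For (b), the scalar risk $r(t,\xi)$ of soft-thresholding is at most $\min\{r(t,0)+\xi^2,1+t^2\}$ [Donoho and Johnstone (1994)]. Moreover, $r(t,0)=2\int_0^\infty u^2\phi(u+t)\,du\le e^{-t^2/2}$. □

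2.2. *Difference penalty bases.* Let $D_d$ be the $(p-d)\times p$ matrix of $d$th differences. The penalty basis $\Gamma_d$ is an orthogonal eigenvector matrix of $R^{-1/2}D_d'D_dR^{-1/2}$. The eigenvalues $\lambda_j$ lie in $[0,4^d]$. PLS with weight $\nu$ uses $f_j=(1+\nu\lambda_j)^{-1}$. The average roughness of $\mu$ is

$$V_d(\mu)=p^{-1}|D_d\mu|^2=p^{-1}\sum_j\lambda_j\xi_j^2 . \tag{2.3}$$

THEOREM 2.2. *Fix $d\ge1$ and $A>0$. Almost every randomly unbalanced design has the following properties.*

(a) *For every $\varepsilon>0$ there is a nonrandom $K$ such that, for all large $p$,*

$$V_d(\mu)\le K\rho(\Gamma_d,\mu)+\varepsilon\qquad\text{for all }\mu\in[-A,A]^p. \tag{2.4}$$

(b) *For any sequence of mean vectors in $[-A,A]^p$, the following are equivalent:*

(i) *Some shrinkage estimator, with basis selected from $\Gamma_1,\dots,\Gamma_d$, has risk tending to zero.*

(ii) $V_d(\mu)\to0$.

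(iii) *PLS with penalty $D_d$ and suitable weights $\nu_p$ has risk tending to zero.*

Thus thresholding does not enlarge the class of bounded means that can be estimated consistently. For a sinusoid with fixed $\omega\in(0,\pi)$ we have $V_d(\mu)\to A^2(2-2\cos\omega)^d/2>0$. By (2.4) and Lemma 2.1, the risk of the fully adaptive HS estimator over any fixed set of difference orders then stays bounded away from zero.

2.3. *The best basis.* Any orthogonal $\Gamma$ is the penalty basis of some matrix, for instance $\operatorname{diag}\{1,\dots,p\}\Gamma'R^{1/2}$. The next theorem therefore optimizes over all penalties, including those tailored to the realized counts.

THEOREM 2.3. *Fix $A>0$. In* (a) *and* (b) *the design is randomly unbalanced, and the assertions hold with probability tending to one.*

(a) *Fix $\beta>0$. For every basis $\Gamma$, at least $(1-\beta)p$ of the frequencies $\omega=2\pi k/p$, $0\le k<p$, have the following property. At one of the mean vectors $A\cos(\omega x)$ and $A\sin(\omega x)$, every shrinkage estimator in $\Gamma$ has risk at least*

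$$\frac1{\log p\,(\log\log p)^6}. \tag{2.5}$$

(b) *There is a basis, depending only on the counts, in which soft-thresholding at $(2\log\log p)^{1/2}$ has risk at most*

$$\frac{C(\log\log p)^4}{\log p} \tag{2.6}$$

*at every sinusoid of amplitude at most $A$.*

(c) *For arbitrary counts in $\{1,\dots,M\}$, there are bases and thresholds for which the maximum risk of soft-thresholding over these sinusoids tends to zero.*

The bounds (2.5) and (2.6) identify the power of $\log p$. We do not determine the power of $\log\log p$.

2.4. *Dropping orthogonality.* The slow rate does not come from a lack of information in the data. For an orthogonal matrix $G$, let $\tilde\mu_G$ be obtained by soft-thresholding $G'\bar y$ at $(2\log p)^{1/2}$ and multiplying by $G$. In a balanced layout this is a shrinkage estimator. In an unbalanced layout it uses a basis that is not orthogonal for the loss (1.2), so its coefficients are correlated, as in Johnstone and Silverman (1997).

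PROPOSITION 2.4. *Let the counts be arbitrary in $\{1,\dots,M\}$.*

(a) *There is a $G$, depending only on $p$, such that $\tilde\mu_G$ has risk at most $Cp^{-1}\log^3p$ at every sinusoid of amplitude at most $A$.*

(b) *If $G$ diagonalizes $D_d'D_d$, the risk at a sinusoid of fixed frequency $\omega\in(0,\pi)$ is $O(p^{-1/3}\log p)$.*

PROOF. Each component of $G'\bar y$ is normal with variance at most 1. The scalar bound in Lemma 2.1(b), rescaled, shows that the risk is at most

$$Mp^{-1}\Big[1+(1+2\log p)\sum_j\min(c_j^2,1)\Big],\qquad c=G'\mu.$$

Part (a) now follows from Lemma 3.3 below.

For (b), let $\lambda_j^0$ be the eigenvalues of $D_d'D_d$ and let $\lambda_\omega=(2-2\cos\omega)^d$. The vector $(D_d'D_d-\lambda_\omega I)\mu$ is bounded and has at most $2d$ nonzero components. Hence $\sum_j(\lambda_j^0-\lambda_\omega)^2c_j^2\le C$. The matrix $D_d'D_d$ differs by rank at most $d$ from a circulant with eigenvalues $(2-2\cos(2\pi k/p))^d$. So $O(\delta p+1)$ of the $\lambda^0_j$ lie within $\delta$ of $\lambda_\omega$, and $\sum_j\min(c_j^2,1)=O(\delta p+\delta^{-2})$. Take $\delta=p^{-1/3}$. □

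**3. Risk in the best basis.** This section proves Theorem 2.3. Let $m=\mathrm En_x$, $w_x=n_x-m$ and $W=\operatorname{diag}\{w_x\}$. Let $F$ be the unitary matrix with entries $F_{xk}=p^{-1/2}e^{2\pi ikx/p}$.

3.1. *Auxiliary result.* The following is Theorem 1 of Guédon, Mendelson, Pajor and Tomczak-Jaegermann (2008).

THEOREM 3.1. *Let $E$ be a Banach space in which*

$$\|(a+b)/2\|^2+\zeta^{-2}\|(a-b)/2\|^2\le(\|a\|^2+\|b\|^2)/2 \tag{3.1}$$

*for all $a,b$, and let $T_2(E^*)$ be the type 2 constant of its dual. For $X_1,\dots,X_N\in E^*$, $N\ge2$, and independent random signs $\epsilon_x$,*

$$\mathrm E\sup_{\|b\|\le1}\Big|\sum_x\epsilon_x|X_x(b)|^2\Big|\le C\zeta^4T_2(E^*)(\log N)^{1/2}\max_x\|X_x\|_*\sup_{\|b\|\le1}\Big(\sum_x|X_x(b)|^2\Big)^{1/2},$$

*where $C$ is an absolute constant.*

Let $\Delta(s)$ be the supremum of $|b^*F^*WFb|$ over vectors $b\in\mathbb C^p$ with $|b|\le1$ and at most $s$ nonzero components.

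LEMMA 3.2. *For $1\le s\le e^{-2}p$,*

$$\mathrm E\Delta(s)\le C(sp^{-1}\log p)^{1/2}\log^{5/2}(p/s).$$

PROOF. We use the type of norm employed in Section 2 of the paper just cited. Put $\ell=\log(p/s)$ and $1/q=1-1/\ell$. Identify $\mathbb C^p$ with $\mathbb R^{2p}$ and set

$$\|b\|^2=|b|^2+s^{1-2/q}|b|_q^2.$$

Both summands satisfy (3.1) with $\zeta^2=1/(q-1)\le\ell$, and the dual form of (3.1) gives $T_2(E^*)\le\zeta$ [Ball, Carlen and Lieb (1994)]. By Hölder's inequality, the vectors in the definition of $\Delta(s)$ have $\|b\|^2\le3$.

Let $X_x(b)$ be the real part of $(Fb)_x$. Its $2p$ coefficients are bounded by $p^{-1/2}$, so

$$\|X_x\|_*\le(2p)^{1/\ell}p^{-1/2}s^{1/q-1/2}\le4(s/p)^{1/2}.$$

Also $\sum_xX_x(b)^2\le\|b\|^2$. The same bounds hold for the imaginary parts. Finally, $b^*F^*WFb=\sum_xw_x|(Fb)_x|^2$. Symmetrization and contraction replace the $w_x$ by random signs at the cost of a factor $2M$. Apply Theorem 3.1 to the real and imaginary parts. □

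3.2. *Proof of Theorem* 2.3(a). If many sinusoids are sparse in a basis, then most basis vectors are sparse in frequency. Lemma 3.2 says that the quadratic form of $W$ is small on such vectors. A trace identity will show that it cannot be small on average over a whole basis.

Let $\tau$ denote the quantity (2.5), and put $\theta=(\log\log p)^{-1/10}$ and $u=\tau/\theta^3$. Lemma 3.2 gives $\mathrm E\Delta(pu)\le C(\log\log p)^{-7/20}$. Hence

$$\Delta(pu)=o_P(\theta^2),\qquad \bar w:=p^{-1}\sum_xw_x=o_P(\theta^2). \tag{3.2}$$

Let $\hat w(h)=p^{-1/2}\sum_xw_xe^{2\pi ihx/p}$ for $h$ modulo $p$. The real part of $\hat w(h)$ has variance at least $\operatorname{Var}(n_1)/2$. The Berry–Esseen theorem gives $\mathrm P(|\hat w(h)|<\theta)\le C(\theta+p^{-1/2})$, uniformly in $h$. By Markov's inequality, with probability tending to one,

$$\#\{h:|\hat w(h)|<\theta\}\le\beta p/2. \tag{3.3}$$

Suppose that (3.3) holds and that the assertion fails for some $\Gamma$, with columns $g_j$. By Lemma 2.1(a), there is a set $\mathcal K$ of at least $\beta p$ frequency indices at which both the cosine and the sine have ideal risk below $7\tau$. Let $F_{\mathcal K}$ consist of the corresponding columns of $F$, and put

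$$a_j=F_{\mathcal K}^*R^{1/2}g_j,\qquad \widehat W=F_{\mathcal K}^*WF_{\mathcal K}.$$

Because $\Gamma$ is orthogonal, $\sum_ja_ja_j^*=F_{\mathcal K}^*RF_{\mathcal K}=mI+\widehat W$. Therefore

$$\begin{aligned}\sum_ja_j^*\widehat Wa_j&=m\operatorname{tr}\widehat W+\operatorname{tr}\widehat W^2\\&=m\bar w\,\#\mathcal K+p^{-1}\sum_{k,l\in\mathcal K}|\hat w(l-k)|^2\ \ge\ p\big(\beta^2\theta^2/2-m|\bar w|\big).\end{aligned} \tag{3.4}$$

The last step applies (3.3) for each fixed $k$.

We now bound the left side of (3.4) from above. The real and imaginary parts of $Ap^{1/2}a_j(k)$ are, up to sign, the $j$th coefficients of the cosine and the sine with index $k$. Hence the quantities

$$\tau_j=\sum_{k\in\mathcal K}\min\{|a_j(k)|^2,1/p\}$$

satisfy $\sum_j\tau_j\le C\tau p$. At most $C\theta^3p$ indices have $\tau_j>u$. Each contributes at most $M^2$ to (3.4), since $|a_j|^2\le M$ and $\|\widehat W\|\le M$.

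For every other $j$, write $a_j=b_j+c_j$, where $b_j$ retains the components of modulus greater than $p^{-1/2}$. Then $b_j$ has at most $pu$ nonzero components, and $|c_j|^2\le u$. It follows that

$$|a_j^*\widehat Wa_j|\le M\Delta(pu)+2M^{3/2}u^{1/2}.$$

Comparison with (3.4) yields

$$\beta^2\theta^2/2\le m|\bar w|+C\theta^3+M\Delta(pu)+2M^{3/2}u^{1/2}. \tag{3.5}$$

This inequality involves neither $\Gamma$ nor $\mathcal K$. By (3.2), its probability tends to zero. □

3.3. *A basis for one progression.* In a Fourier basis, a sinusoid with an off-grid frequency leaks into many coefficients. The leakage is a smooth function of the coefficient index, so a second transform removes it.

LEMMA 3.3. *For every $L\ge2$ there is an orthonormal basis of $\mathbb R^L$ in which the coefficients $c_j$ of every sinusoid of amplitude at most $A$ satisfy $\sum_j\min(c_j^2,1)\le C\log^2L$.*

PROOF. We may assume that $\omega\in[0,\pi]$. Start with the orthonormal sine vectors

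$$s_j(x)=(2/(L+1))^{1/2}\sin(xt_j),\qquad t_j=\pi j/(L+1),\quad 1\le j\le L.$$

Extend the sinusoid $\mu$ to $x=0$ and $x=L+1$. Summing the identity $\mu_{x-1}+\mu_{x+1}=2\mu_x\cos\omega$ against $s_j$ gives

$$2(\cos\omega-\cos t_j)\,s_j'\mu=s_j(1)\big[\mu_0+(-1)^{j+1}\mu_{L+1}\big].$$

Thus, for $t_j\ne\omega$,

$$s_j'\mu=\alpha\,\psi(t_j),\qquad \psi(t)=\cot\frac{t-\omega}2+\cot\frac{t+\omega}2, \tag{3.6}$$

where $|\alpha|\le A$ and $\alpha$ depends on $j$ only through its parity. For $t\in[0,\pi]$, the distance from $t$ to the poles of $\psi$ is $|t-\omega|$.

We change basis within each parity class. Let $k=\lceil2\log_2L\rceil$ and $h=\lceil\log_2(L+1)\rceil$. For a half-open dyadic subinterval $I$ of $[0,\pi)$, let $P(I)$ consist of the vectors that are supported on the indices of the class with $t_j\in I$ and that agree there with a polynomial in $t_j$ of degree less than $k$. If $I$ has halves $I_1$ and $I_2$, let $Q(I)$ be the orthogonal complement of $P(I)$ in $P(I_1)\oplus P(I_2)$. Its dimension is at most $2k$.

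An interval of depth $h$ contains at most one $t_j$. Hence orthonormal bases of $P([0,\pi))$ and of the spaces $Q(I)$ of depth less than $h$ together form an orthonormal basis for the class. This basis does not depend on $\mu$.

Given $\omega$, start from $[0,\pi)$ and split an interval $I$ whenever its depth is less than $h$ and $\operatorname{dist}(\omega,I)<|I|$. At most four intervals are split at each depth. On a terminal interval of depth $h$, the vector of sine coefficients lies in $P(I)$.

On any other terminal interval, $\psi$ is analytic and bounded by $C/|I|\le CL$ in the complex disc of radius $|I|$ about the midpoint. Its Taylor polynomial of degree $k-1$ therefore has error at most $CL2^{-k}\le C/L$ on $I$.

Consequently $\mu$ is within squared distance $C/L$ of the span of the basis vectors attached to the root and to the split intervals. There are at most $2(k+8hk)\le C\log^2L$ of these. □

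3.4. *Packing progressions.* Call an arithmetic progression of levels *balanced* if $n_x$ is constant on it.

LEMMA 3.4. *There is a $c_0>0$ such that the following holds for $L=\lfloor c_0\log p/\log\log p\rfloor$. With probability tending to one, disjoint balanced progressions of length $L$ cover all but $Cp/L$ levels of a randomly unbalanced design.*

PROOF. Put $B=\lfloor p^{1/2}\rfloor$. Working modulo $p$, call the sets $\{x+rb:0\le r<L\}$ with $1\le b\le B$ *edges*. For large $p$, every level lies in $LB$ edges, and two distinct levels lie together in at most $L^2$ edges.

Fix a count value $a$ of probability $\pi_a>0$, and let $U_0=\{x:n_x=a\}$. The *degree* of $v$ in a set $U$ is the number of edges through $v$ that are contained in $U$. Given $v\in U_0$, its degree in $U_0$ has mean

$$N_0=LB\pi_a^{L-1}=p^{1/2-o(1)}.$$

This degree depends on at most $L^2B$ other counts, and each of them changes it by at most $L^2$. By the bounded differences inequality, with probability tending to one all degrees in $U_0$ are within $p^{3/10}$ of $N_0$. Fix such a design.

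Set $\gamma=L^{-2}$, $T=\lceil4L^2\log L\rceil$ and $N_t=N_0e^{-(L-1)\gamma t}$. In round $t=0,\dots,T-1$, select each edge contained in $U_t$ independently with probability $\gamma/N_t$. Remove the vertices of all selected edges to obtain $U_{t+1}$. Retain the selected edges that meet no other selected edge. The retained edges from all rounds are disjoint.

We claim that, with high probability, all degrees in $U_t$ lie in $N_t(1\pm\theta_t)$ for every $t\le T$, where

$$\theta_0=p^{-1/10},\qquad\theta_{t+1}=(1+C_1/L)\theta_t+p^{-1/10}, \tag{3.7}$$

and $C_1$ is an absolute constant. Because $L\log L\le c_0\log p$, a small $c_0$ ensures that $N_t\ge p^{2/5}$ and $\theta_t\le1/2$ throughout.

Assume the claim at time $t$, and fix $v\in U_t$. In this step all edges are understood to lie in $U_t$. Let $Y_v$ be the number of edges through $v$ that meet no selected edge avoiding $v$. If $v\in U_{t+1}$, its new degree is $Y_v$.

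An edge through $v$ meets $(L-1)N_t(1\pm\theta_t)\pm L^4$ edges that avoid $v$. Here the term $L^4$ accounts for edges that meet it in two or more points. Therefore

$$\mathrm EY_v=N_{t+1}(1\pm\theta_t)\exp\{O(\theta_t/L+L^2/N_t)\}. \tag{3.8}$$

Changing the selection status of an edge $e$ that avoids $v$ changes $Y_v$ by at most $c_e$, the number of edges through $v$ that meet $e$. We have $c_e\le L^3$ and $\sum_ec_e\le4LN_t^2$. Thus $\sum_e(\gamma/N_t)c_e^2\le4L^2N_t$. The martingale Bernstein inequality [see McDiarmid (1998)] gives

$$\mathrm P\big(|Y_v-\mathrm EY_v|>N_t^{2/3}\big)\le2\exp\Big\{-\frac{N_t^{4/3}}{8L^2N_t+L^3N_t^{2/3}}\Big\}\le e^{-p^{1/10}}.$$

Together with (3.8), this proves the claim outside an event of probability at most $pTe^{-p^{1/10}}$. Stop the process if the claim fails.

While the claim holds, a vertex of $U_t$ is removed in round $t$ with probability at least $1-e^{-\gamma/2}\ge\gamma/4$. It belongs to a selected edge that is not retained with probability at most $(2\gamma)(2L\gamma)$. The expected number of vertices of $U_0$ left uncovered is therefore at most

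$$p(1-\gamma/4)^T+4L\gamma^2p\sum_{t\ge0}(1-\gamma/4)^t+o(1)\le17p/L+o(1).$$

Some outcome of the selections does at least this well. Repeat the argument for each count value $a$. Finally, discard the retained edges that wrap around modulo $p$. They cover at most $2LB$ levels. □

3.5. *Proof of Theorem* 2.3(b) *and* (c). Suppose that disjoint balanced progressions of length $L$ cover all but $\varepsilon p$ levels. Let $\Gamma$ consist of the basis of Lemma 3.3 on each progression, together with coordinate vectors at the uncovered levels.

If $\mu$ is a sinusoid, the restriction of $R^{1/2}\mu$ to a balanced progression is again a sinusoid, of amplitude at most $M^{1/2}A$. Hence, uniformly in frequency and phase,

$$\rho(\Gamma,\mu)\le CL^{-1}\log^2L+\varepsilon. \tag{3.9}$$

By Lemma 3.4, the right side can be made at most $C(\log\log p)^3/\log p$. Lemma 2.1(b) then gives part (b).

For (c), remove balanced progressions of length $L$ one at a time until none remains. For fixed $L$, Szemerédi's (1975) theorem says that a subset of $\{1,\dots,p\}$ with no progression of length $L$ has size $o(p)$. Applied to each of the $M$ count values, it shows that $\varepsilon\to0$. If $L\to\infty$ slowly enough, the right side of (3.9) is thus bounded by some $\rho_p\to0$. Apply Lemma 2.1(b) with $t^2=2\log(1/\rho_p)$. □

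**4. Localization of difference penalty bases.** This section proves Theorem 2.2. Extend the counts to an i.i.d. sequence indexed by $\mathbb Z$. Let $v_j$ be the columns of $R^{-1/2}\Gamma_d$. Then

$$D_d'D_dv_j=\lambda_jRv_j,\qquad |v_j|\le1,\qquad\sum_jv_j(x)^2=1/n_x\le1. \tag{4.1}$$

Fix $0<\delta<1$ and let $I=[\delta,4^d]$. Constants may now depend on $\delta$. The main step is the following bound on the $\ell_1$ norms of the eigenvectors.

PROPOSITION 4.1. *Almost surely, $\limsup_{p\to\infty}p^{-1}\sum_{j:\lambda_j\in I}|v_j|_1^4\le C$.*

4.1. *Transfer matrices.* For $d<x\le p-d$, the eigenvector equation reads

$$\sum_{|s|\le d}h_sv(x+s)=\lambda n_xv(x),\qquad h_s=(-1)^s\binom{2d}{d+s}. \tag{4.2}$$

Put $\Psi(x)=(v(x-d+1),\dots,v(x+d))'$. Then (4.2) takes the form $\Psi(x)=T_\lambda(n_x)\Psi(x-1)$. The entries of $T_\lambda(n)$ and of its inverse are affine in $\lambda$.

Set $h_s=0$ for $s>d$, and define

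$$\Omega(a,b)=\sum_{i\le d<j}h_{j-i}(a_ib_j-b_ia_j),\qquad a,b\in\mathbb R^{2d}.$$

This alternating form is nondegenerate, because the block $(h_{j-i})$ is triangular with diagonal $h_d\ne0$. For two solutions $v,\tilde v$ of (4.2), the change in $\Omega(\Psi,\tilde\Psi)$ from $x-1$ to $x$ is

$$v(x)\sum_sh_s\tilde v(x+s)-\tilde v(x)\sum_sh_sv(x+s)=0.$$

Thus $T_\lambda(n)$ belongs to the symplectic group $\mathrm{Sp}(\Omega)$. The next argument uses a rank one perturbation, as in Goldsheid (1995).

LEMMA 4.2. *If $\lambda>0$ and $n\ne n'$, the semigroup generated by $T_\lambda(n)$ and $T_\lambda(n')$ is Zariski dense in $\mathrm{Sp}(\Omega)$.*

PROOF. The Zariski closure is a group. Let $\mathfrak g$ be its Lie algebra. Write $N_ua=\Omega(a,u)u$. The maps $N_u$ span the Lie algebra of $\mathrm{Sp}(\Omega)$.

Let $u_0$ be the last coordinate vector, so that $\Omega(a,u_0)=h_da_d$. From (4.2), $T_\lambda(n')T_\lambda(n)^{-1}=I_{2d}+tN_{u_0}$ for some $t\ne0$. Taking powers shows that $N_{u_0}\in\mathfrak g$. By conjugation, $N_{u_k}\in\mathfrak g$ for $u_k=T_\lambda(n)^ku_0$, $k\in\mathbb Z$.

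The vectors $u_0,\dots,u_{2d-1}$ form a triangular array and so span $\mathbb R^{2d}$. The recursion gives $\Omega(u_{k+d},u_k)=h_d$ and, if $d\ge2$, $\Omega(u_{k+d+1},u_k)=2dh_d$. Hence the graph that joins $k$ to $l$ when $\Omega(u_k,u_l)\ne0$ is connected.

Let $V$ be a maximal subspace that contains $u_0$ and has $N_w\in\mathfrak g$ for all $w\in V$. We have the identity

$$[N_u,N_w]=\Omega(w,u)(N_{u+w}-N_u-N_w).$$

If $u_k$ is not $\Omega$-orthogonal to $V$, it shows that $N_{tu_k+w}\in\mathfrak g$ for all real $t$ and a dense set of $w\in V$, hence for all $w\in V$. Maximality then gives $u_k\in V$. By connectedness, $V=\mathbb R^{2d}$. □

Let $\chi_1\ge\dots\ge\chi_{2d}$ be the Lyapunov exponents of $\Pi_N=T_\lambda(n_N)\cdots T_\lambda(n_1)$. Write $\Lambda^k$ for the $k$th exterior power, so that

$$S_k:=\chi_1+\dots+\chi_k=\lim_NN^{-1}\mathrm E\log\|\Lambda^k\Pi_N\|.$$

We use two standard facts about i.i.d. products whose finite support generates a Zariski dense subsemigroup of the symplectic group. See Goldsheid and Margulis (1989), Bougerol and Lacroix [(1985), Part A, Chapters III and IV] and Benoist and Quint [(2016), Chapters 4 and 10].

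(F1) $\chi_d>0$ and $\chi_{2d+1-k}=-\chi_k$. Hence $S_k=S_{2d-k}\le S_d-\chi_d$ for $k\ne d$.

(F2) The $d$-vectors of Lagrangian subspaces span an invariant subspace $\mathcal P$ of $\Lambda^d\mathbb R^{2d}$, on which the action is strongly irreducible. Uniformly over unit vectors $w\in\mathcal P$, we have $N^{-1}\mathrm E\log|\Lambda^d\Pi_Nw|\to S_d$.

4.2. *Resonant levels.* Given $x$ and $r$, let $T_+$ and $T_-$ be the products that carry $\Psi(x)$ to $\Psi(x+r)$ and to $\Psi(x-r)$. They depend only on $n_{x-r+1},\dots,n_{x+r}$. For a constant $\kappa>0$, call $x$ *$r$-resonant at $\lambda$* if

$$|T_+a|^2+|T_-a|^2\le e^{\kappa r}|a|^2\qquad\text{for some }a\ne0. \tag{4.3}$$

LEMMA 4.3. *For a sufficiently small $\kappa>0$, the following hold.*

(a) *For each $\lambda\in I$, the probability that $x$ is $r$-resonant at $\lambda$ is at most $Ce^{-cr}$.*

(b) *If $|x-y|\ge2r$, the probability that $x$ and $y$ are $r$-resonant at some common $\lambda\in I$ is at most $Cre^{-cr}$.*

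PROOF. (a) By compactness it suffices to treat a neighborhood of one point $\lambda_0\in I$. Let $\chi_d$ and $S_k$ refer to $\lambda_0$, and put $\varepsilon=\chi_d/24$. By (F2), there is an $N$ such that, at $\lambda_0$,

$$\mathrm E\log\|\Lambda^k\Pi_N\|\le N(S_k+\varepsilon),\qquad\mathrm E\log|\Lambda^d\Pi_Nw|\ge N(S_d-\varepsilon)$$

for all $k$ and all unit $w\in\mathcal P$. With $2\varepsilon$ in place of $\varepsilon$, these inequalities persist for $\lambda$ near $\lambda_0$.

Divide the products into blocks of length $N$. Apply Hoeffding's inequality to the logarithms of the block norms, and Azuma's inequality to the block increments of the log-norm of the image of a fixed $w\in\mathcal P$. Outside an event of probability $Ce^{-cr}$, we obtain

$$\|\Lambda^kT_\pm\|\le e^{r(S_k+3\varepsilon)}\ \text{ for all }k,\qquad\|\Lambda^d(T_+T_-^{-1})\|\ge e^{2r(S_d-3\varepsilon)}. \tag{4.4}$$

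For $T_-$ we used the identity $\|\Lambda^kT_-\|=\|\Lambda^{2d-k}T_-^{-1}\|$.

Let $Qa=(T_+a,T_-a)$ and $\Pi=T_+T_-^{-1}$. Since $\det T_-=1$,

$$\det(Q'Q)=\det(I_{2d}+\Pi'\Pi)\ge\|\Lambda^d\Pi\|^2.$$

So the product of all $2d$ singular values of $Q$ is at least $e^{r(2S_d-6\varepsilon)}$. On the other hand, $Q$ factors through $T_+\oplus T_-$. By (F1) and (4.4), the product of its largest $2d-1$ singular values is therefore at most

$$C\max_{k+l=2d-1}\|\Lambda^kT_+\|\,\|\Lambda^lT_-\|\le Ce^{r(2S_d-\chi_d+6\varepsilon)}.$$

The smallest singular value is thus at least $ce^{r\chi_d/2}$. For $\kappa\le\chi_d/2$ and large $r$, this excludes (4.3).

(b) We use the endpoint argument of Macera and Sodin (2022). The set of $\lambda\in I$ at which $x$ is $r$-resonant is closed. Its boundary points in the interior of $I$ are zeros of $\det(Q'Q-e^{\kappa r}I_{2d})$, a polynomial in $\lambda$ of degree at most $4dr$. If this polynomial vanishes identically, the set is all of $I$. In either case the set is a union of closed intervals with at most $4dr+2$ endpoints.

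If the sets for $x$ and $y$ intersect, an endpoint of one lies in the other. The two sets are independent, so (b) follows from (a) by conditioning. □

4.3. *Proof of Proposition* 4.1. Put $r(s)=\lceil\log^2s\rceil$. Choose an integer $s_0\ge1$ so that $2r(s)\le s$ and $e^{\kappa r(s)}\ge2$ for $s>s_0$. Call $x$ and $y$ *paired* if both are $r(|x-y|)$-resonant at a common $\lambda\in I$. Let $H(x)$ be the smallest integer $h\ge s_0$ such that $x$ is paired with no $y\in\mathbb Z$ at distance greater than $h$.

By Lemma 4.3(b), $H(x)$ has finite moments of all orders. The ergodic theorem gives

$$p^{-1}\sum_{x=1}^pH(x)^4\to\mathrm EH(0)^4<\infty\qquad\text{almost surely}. \tag{4.5}$$

Lemma 4.3(b) and the Borel–Cantelli lemma also show that, almost surely for all large $p$:

(∗) No two levels in $\{1,\dots,p\}$ at distance $2r(p)$ or more are $r(p)$-resonant at a common $\lambda\in I$.

Let $J=\{x:r(p)+d\le x\le p-r(p)-d\}$. Fix $j$ with $\lambda_j\in I$, and form $\Psi_j$ from $v_j$. Let $x_j$ maximize $|\Psi_j(x)|$ over $d\le x\le p-d$, and let $m_j\le1$ be the maximum. If $y\in J$ is not $r$-resonant at $\lambda_j$, where $r\le r(p)$, then

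$$|v_j(y)|^2\le|\Psi_j(y)|^2\le2e^{-\kappa r}m_j^2. \tag{4.6}$$

Suppose first that $x_j\in J$. By maximality, $x_j$ is $r(s)$-resonant at $\lambda_j$ for every $s_0<s\le p$. Hence (4.6) holds with $r=r(|y-x_j|)$ for every $y\in J$ with $|y-x_j|>H(x_j)$. Since $\sum_se^{-\kappa r(s)/2}<\infty$,

$$\sum_{y\in J}|v_j(y)|\le CH(x_j)m_j.$$

Suppose next that $x_j\notin J$. By (∗), inequality (4.6) holds with $r=r(p)$ at all but $2r(p)$ points of $J$. Thus

$$\sum_{y\in J}|v_j(y)|\le Cr(p)m_j.$$

For each $x$, (4.1) gives $\sum_{j:x_j=x}m_j^4\le\sum_j|\Psi_j(x)|^2\le2d$. The set $Z=\{1,\dots,p\}\setminus J$ has at most $Cr(p)$ elements. Therefore

$$\sum_{j:\lambda_j\in I}\Big(\sum_{y\in J}|v_j(y)|\Big)^4\le C\sum_{x=1}^pH(x)^4+Cr(p)^5.$$

By Cauchy–Schwarz and (4.1), we also have $\sum_j(\sum_{y\in Z}|v_j(y)|)^4\le(\#Z)^3$. The proposition now follows from (4.5). □

4.4. *Proof of Theorem* 2.2. Work on the event that Proposition 4.1 holds for all rational $\delta\in(0,1)$ and all difference orders up to $d$.

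(a) For $\mu\in[-A,A]^p$ we have $p^{-1}|\xi|^2\le MA^2$ and $|\xi_j|=|v_j'R\mu|\le MA|v_j|_1$. For any $K_0\ge1$,

$$\xi_j^2\le K_0\min(\xi_j^2,1)+\xi_j^4/K_0.$$

Split the sum (2.3) according to whether $\lambda_j<\delta$. For all large $p$, Proposition 4.1 gives

$$V_d(\mu)\le\delta MA^2+4^dK_0\,\rho(\Gamma_d,\mu)+C_\delta/K_0,$$

simultaneously for all such $\mu$. Choose $\delta$ small and then $K_0$ large to obtain (2.4).

(b) If (i) holds, Lemma 2.1(a) gives $\min_{l\le d}\rho(\Gamma_l,\mu)\to0$. Part (a), applied to each order, gives $\min_{l\le d}V_l(\mu)\to0$. Since $V_d\le4^{d-l}V_l$, statement (ii) follows.

Suppose that (ii) holds. The PLS factors satisfy $(1-f_j)^2\le\nu\lambda_j/4$. Hence the risk of PLS is at most

$$p^{-1}\#\{j:\lambda_j\le\nu^{-1/2}\}+(1+\nu^{1/2})^{-2}+\nu V_d(\mu)/4.$$

The ordered eigenvalues satisfy $\lambda_j\ge\lambda_j^0/M$. By the circulant comparison in the proof of Proposition 2.4, the first term is at most $C\nu^{-1/(4d)}+C/p$. Any $\nu_p\to\infty$ with $\nu_pV_d(\mu)\to0$ therefore gives (iii).

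Finally, (iii) implies (i) because PLS is a shrinkage estimator in $\Gamma_d$. □

## REFERENCES

ALON, N., KIM, J. H. and SPENCER, J. (1997). Nearly perfect matchings in regular simple hypergraphs. *Israel J. Math.* **100** 171–187.

ALPERT, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24** 246–262.

BALL, K., CARLEN, E. A. and LIEB, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **115** 463–482.

BANDEIRA, A. S., LEWIS, M. E. and MIXON, D. G. (2018). Discrete uncertainty principles and sparse signal processing. *J. Fourier Anal. Appl.* **24**. arXiv:1504.01014.

BENOIST, Y. and QUINT, J.-F. (2016). *Random Walks on Reductive Groups*. Springer, Cham.

BERAN, R. (2004). Hybrid shrinkage estimators using penalty bases for the ordinal one-way layout. *Ann. Statist.* **32** 2532–2558. arXiv:math/0508599.

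BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

BOUGEROL, P. and LACROIX, J. (1985). *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, Boston.

CARMONA, R., KLEIN, A. and MARTINELLI, F. (1987). Anderson localization for Bernoulli and other singular potentials. *Comm. Math. Phys.* **108** 41–66.

DELOUILLE, V., SIMOENS, J. and VON SACHS, R. (2004). Smooth design-adapted wavelets for nonparametric stochastic regression. *J. Amer. Statist. Assoc.* **99** 643–658.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

GOLDSHEID, I. YA. (1995). Zariski closure of subgroups of the symplectic group and Lyapunov exponents of the Schrödinger operator on the strip. *Comm. Math. Phys.* **174** 347–365.

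GOLDSHEID, I. YA. and MARGULIS, G. A. (1989). Lyapunov indices of a product of random matrices. *Russian Math. Surveys* **44**(5) 11–71.

GUÉDON, O., MENDELSON, S., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2008). Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* **24** 1075–1095. arXiv:0801.3556.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59** 319–351.

KERKYACHARIAN, G. and PICARD, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

KLEIN, A., LACROIX, J. and SPEIS, A. (1990). Localization for the Anderson model on a strip with singular potentials. *J. Funct. Anal.* **94** 135–155.

MACERA, D. and SODIN, S. (2022). Anderson localisation for quasi-one-dimensional random operators. *Ann. Henri Poincaré* **23**. arXiv:2110.00097.

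MATSUDA, H. and ISHII, K. (1970). Localization of normal modes and energy transport in the disordered harmonic chain. *Progr. Theoret. Phys. Suppl.* **45** 56–86.

MCDIARMID, C. (1998). Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics* 195–248. Springer, Berlin.

REISS, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Ann. Statist.* **36** 1957–1982.

RÖDL, V. (1985). On a packing and covering problem. *European J. Combin.* **6** 69–78.

RUDELSON, M. and VERSHYNIN, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** 1025–1045.

SZEMERÉDI, E. (1975). On sets of integers containing no $k$ elements in arithmetic progression. *Acta Arith.* **27** 199–245.
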